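# UNDOMINATED AND ASYMPTOTICALLY BEST LEARNING RULES

Claude

*Autonomous unpublished manuscript*

Börgers, Morales, and Sarin (2004) found a best absolutely expedient learning rule for two strategies, and left open how such rules compare when there are more. This paper first determines all the undominated ones. They are win-stay, lose-shift rules, and with three or more strategies none is best. It then considers a decision maker who improves in every period and whose discount factor δ tends to one. For any number of strategies, a version of Cross' rule that uses standardized payoffs and steps of size √(1−δ) asymptotically gains as much as any absolutely expedient procedure designed for the true environment. This holds if the range of expected payoffs is much larger than √(1−δ) and payoff variances are bounded away from zero. It also holds if the range is much smaller than √(1−δ) and the variances have a common positive limit. With binary payoffs, every procedure that is best in the second case approaches the same rule and generates a Wright–Fisher diffusion with replicator drift. No such procedure is also best in all environments whose range is of order √(1−δ).

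KEYWORDS: Absolute expediency, dominance, aspiration levels, replicator dynamics, Wright–Fisher diffusion.

## 1. INTRODUCTION

A PERSON WHO FACES THE SAME CHOICE REPEATEDLY, and who sees only the payoff of what he has just tried, must decide how to react to each experience. Börgers, Morales, and Sarin (2004), henceforth BMS, study the requirement that the reaction raise his expected payoff in every environment in which there is something to learn. Rules with this property are called absolutely expedient. BMS show that all of them are modifications of the rule of Cross (1973), whose expected motion is the replicator dynamics.

The modifications are numerous, however. They involve two matrices of coefficients, which may change with the history, and with three or more strategies the expected motion can be far from the replicator dynamics. BMS therefore ask whether one rule performs best in all environments. They find such a rule for two strategies. They show that there is none for three strategies and a uniform initial state, and they leave the dominance relations among rules open. Their criterion thus selects neither a rule nor a dynamics.

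This paper takes up the question of selection. We begin with the one-period criterion of BMS, for which we solve the dominance problem completely (Proposition 1). An absolutely expedient rule is undominated exactly when it repeats a strategy for sure after the highest payoff and abandons it for sure after the lowest, with at most one strategy exempt from the second requirement. Cross' rule is dominated. So is every absolutely expedient rule that treats two strategies as similar. With three or more strategies there is no best rule at any initial state.

Our main result is that patience changes these conclusions. Let the decision maker use an absolutely expedient rule in every period, chosen in the light of his whole history, and let him discount with factor δ. We compare his gain with the largest gain that he could obtain, under the same constraint, from a procedure designed for the true environment. Consider the procedure that subtracts the average past payoff from the current payoff, divides by an estimate of the standard deviation, multiplies by √(1−δ), and applies Cross' rule, with a correction near the boundary of the simplex. As δ tends to one, this procedure attains the benchmark for every number of strategies and every interior initial state, in two cases (Proposition 3). In the first, the range of expected payoffs is large relative to √(1−δ), and variances are bounded away from zero. In the second, the range is small relative to √(1−δ), and the variances have a common positive limit. When payoffs are successes and failures, close means automatically imply close variances.

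The second case is the demanding one, and it determines the procedure. With binary payoffs, any procedure that is best in this case must asymptotically make the same moves (Proposition 4). Optimality thus yields the unmodified replicator dynamics, an aspiration level equal to the mean payoff, and a definite speed of adjustment. In the remaining case, where the range is of order √(1−δ), all these procedures converge to the Wright–Fisher diffusion of population genetics, and none of them is best in every environment.

The intuition is as follows. The decision maker can learn only while he mixes between strategies with different expected payoffs. When the differences are small, absolute expediency makes his mixed strategy almost a martingale, so every adjustment uses up some of that mixing. He therefore has a fixed budget of adjustments, and he should spend it on the moves that are most highly correlated with the evidence. Cross' rule, applied to centered payoffs, makes these moves for all payoff vectors at once.

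Section 2 sets out the model, and Section 3 treats dominance in one period. Section 4 bounds the speed of learning. Section 5 presents the procedure that attains the bound, and Section 6 establishes its uniqueness. Section 7 evaluates two other procedures. Section 8 reviews related work. The longer proofs are in the Appendix.

## 2. MODEL

The set of strategies is $S=\{1,\dots,n\}$, where $n\ge2$. An *environment* $E$ assigns to each strategy $i$ a payoff distribution on $[0,1]$, with mean $\pi_i$ and variance $v_i$. It is *binary* if all payoffs are 0 or 1. We write $S^*$ for the set of strategies with the highest mean, and
$$\Delta=\max_i\pi_i-\min_i\pi_i .$$
The environment is *nontrivial* if $\Delta>0$. The $i$th unit vector is $e_i$.

The initial mixed strategy $\sigma$ is fixed throughout and has full support. A *learning rule* is a measurable map $L$ that gives the next mixed strategy $L(j,x)$ when strategy $j$ has yielded payoff $x$. Let $f_i$ be the expected change in the probability of $i$. Put $f(S^*)=\sum_{i\in S^*}f_i$ and $g=\sum_i f_i\pi_i$.

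DEFINITION 1: A rule is *absolutely expedient* if $g>0$ in every nontrivial environment, and *monotone* if $f(S^*)>0$ in every nontrivial environment. It is *unbiased* if $f=0$ whenever $\Delta=0$.

We use the following results of BMS (Lemma 1 and Propositions 1 and 3). Monotone rules are absolutely expedient, and absolutely expedient rules are unbiased. A rule is unbiased if and only if
$$L(j,x)(i)=xP_{ji}+(1-x)Q_{ji} \tag{1}$$
for stochastic matrices $P,Q$ with $\sigma P=\sigma Q=\sigma$. This is their affine formula, written in terms of its values at $x=1$ and $x=0$. We call a stochastic matrix $K$ with $\sigma K=\sigma$ *stationary*, and we denote the rule (1) by $(P,Q)$.

Now let the choice be repeated in periods $t=0,1,\dots$ in a fixed environment. In period $t$ the decision maker draws $i_t$ from $\sigma^t$ and receives a fresh draw $x_t$ from the payoff distribution of $i_t$.

DEFINITION 2: A *procedure* specifies $\sigma^t$ as a measurable function of the history $(i_u,x_u)_{u<t}$, with $\sigma^0=\sigma$. It is *unbiased* if after every history the rule that leads from $\sigma^t$ to $\sigma^{t+1}$ is unbiased. It is *absolutely expedient*, or *monotone*, if $\sigma^t$ always has full support and this rule always has the respective property.

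An unbiased procedure may reach the boundary of the simplex. Strategies with probability zero then keep probability zero, and (1) applies on the support of $\sigma^t$. We write $\mathbb E_t$ for the expectation given the history before period $t$.

## 3. DOMINANCE IN ONE PERIOD

DEFINITION 3: One rule *dominates* another *in payoffs* if its value of $g$ is at least as large in every environment and larger in some. It dominates *in probability* if the same holds for $f(S^*)$.

As in BMS, an absolutely expedient rule is *best* if it maximizes $g$ among absolutely expedient rules in every environment. A monotone rule is best if it maximizes $f(S^*)$ among monotone rules in every environment.

DEFINITION 4: A *win-stay, lose-shift rule* is a rule $(I,Q)$ in which $I$ is the identity matrix and $Q$ is stationary, is irreducible, and has at most one nonzero diagonal entry.

PROPOSITION 1: (i) *The following are equivalent: $L$ is absolutely expedient and no rule dominates it in payoffs; $L$ is monotone and no rule dominates it in probability; $L$ is a win-stay, lose-shift rule.*

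(ii) *Every other absolutely expedient rule is dominated, in both senses, by a win-stay, lose-shift rule.*

(iii) *If $n\ge3$, then for every $\sigma$ with full support there is neither a best absolutely expedient rule nor a best monotone rule.*

PROOF: For stationary $K$ define
$$f_i^K=\sum_j\sigma_jK_{ji}(\pi_i-\pi_j),\qquad D_K(\pi)=\sum_if_i^K\pi_i=\tfrac12\sum_{i,j}\sigma_jK_{ji}(\pi_i-\pi_j)^2 .$$
The last equality uses stationarity. The rule $(P,Q)$ has $f=f^Q-f^P$ and $g=D_Q-D_P$. Both $D_K$ and $f^K(S^*)$ are nonnegative. Both are nondecreasing in each off-diagonal entry $K_{ji}$, and strictly increasing in it when $\pi=e_i$. If $\pi$ is the indicator of a nonempty proper subset $C$ of $S$, both equal $\sum_{j\notin C,\,i\in C}\sigma_jK_{ji}$. Hence, for a rule $(I,K)$, absolute expediency and monotonicity are each equivalent to irreducibility of $K$.

*Step 1: Improving a rule.* Let $(P,Q)$ be absolutely expedient. If $P\ne I$, then $(I,Q)$ dominates it in both senses. Next suppose that $Q_{ii}$ and $Q_{jj}$ are positive for some $i\ne j$. Subtract $\min\{\sigma_iQ_{ii},\sigma_jQ_{jj}\}$ from both $\sigma_iQ_{ii}$ and $\sigma_jQ_{jj}$, and add it to both $\sigma_iQ_{ij}$ and $\sigma_jQ_{ji}$. Call this *pairing* $i$ with $j$. It preserves stationarity, removes a positive diagonal entry, and gives a rule that dominates in both senses. After finitely many pairings we reach an absolutely expedient rule $(I,K)$ in which $K$ has at most one nonzero diagonal entry. This proves (ii), and shows that the undominated rules in (i) are win-stay, lose-shift rules.

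*Step 2: No further improvement.* Let $K$ be stationary, with $K_{ii}=0$ for all $i\ne\ell$. Let $(P,Q)$ be unbiased, and put $W=D_Q-D_P-D_K$. Since $D_Q(e_i)=\sigma_i(1-Q_{ii})$, and likewise for $K$, we have $W(e_i)\le0$ for $i\ne\ell$.

Suppose that $g\ge D_K$ in all environments. The quadratic form $W$ is unchanged when a constant is added to all payoffs, so it is positive semidefinite on $\mathbb R^n$. Its zeros therefore form a subspace. This subspace contains the constant vectors and all $e_i$ with $i\ne\ell$. Thus $g=D_K$.

Suppose instead that $f(S^*)\ge f^K(S^*)$ in all environments. Write
$$f_i-f_i^K=\sum_{j\ne i}d_{ji}(\pi_i-\pi_j),\qquad d_{ji}=\sigma_j(Q-P-K)_{ji}.$$
Take $\pi_i=1$ and $\pi_j=0$, and let all other means increase to 1. This gives $d_{ji}\ge0$. For $i\ne\ell$ we also have $\sum_{j\ne i}d_{ji}=W(e_i)\le0$, so $f_i=f_i^K$. The coordinates of $f$ and $f^K$ sum to zero. Hence $f=f^K$, and again $g=D_K$.

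Any rule that dominates a win-stay, lose-shift rule in either sense is absolutely expedient or monotone, and hence unbiased. Step 2 shows that there is no such rule. This completes (i).

*Step 3: No best rule.* Let $K$ be as in Step 2. It is a limit of irreducible stationary matrices, so a best rule is at least as good as $(I,K)$. By Step 2, the best rule has $g=D_K$ for every such $K$. Label the strategies so that $\sigma_1$ is smallest. Start from $I$, pair 1 with 2, and continue pairing as long as possible. The result has $\sigma_1K_{12}+\sigma_2K_{21}=2\sigma_1$. If we begin by pairing 1 with 3, this sum is zero. The two forms $D_K$ differ, which is a contradiction. *Q.E.D.*

REMARK 1: For $n=2$ there is exactly one win-stay, lose-shift rule. It is the best rule of BMS (Proposition 4). For larger $n$, BMS show that an absolutely expedient rule can fail to be monotone because it treats a success of one strategy as good news about another. By Proposition 1, all such rules are dominated.

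## 4. A BOUND ON THE SPEED OF LEARNING

Let $\delta\in(0,1)$ and $r=1-\delta$. For a process $X_t$ write
$$\langle X_t\rangle=\sum_{t\ge0}\delta^t\,\mathbb E X_t .$$
If $X_t\in[0,1]$ and $X_0$ is constant, summation by parts gives
$$\langle X_{t+1}-X_t\rangle=r\langle X_{t+1}\rangle-X_0\in[-1,1]. \tag{2}$$

DEFINITION 5: The *gain* of a procedure is
$$U=r\langle\sigma^{t+1}\cdot\pi\rangle-\sigma\cdot\pi=\langle(\sigma^{t+1}-\sigma^t)\cdot\pi\rangle .$$
We write $U^*(\delta,E)$ for the supremum of $U$ over all unbiased procedures.

The gain is the discounted average of future expected payoffs, less the initial expected payoff. As $\delta\to0$ it reduces to $g$. The supremum is taken separately for each environment, so the competing procedures may be tailored to $E$. They include all absolutely expedient procedures.

For a nontrivial environment we use the notation
$$c=\min_i\pi_i,\qquad h_i=\frac{\pi_i-c}{\Delta},\qquad m_t=\sigma^t\cdot h,$$
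$$Y_t=m_{t+1}-m_t,\qquad V_t=\sum_i\sigma_i^t(h_i-m_t)^2\le\tfrac14 .$$
Thus $U=\Delta\langle Y_t\rangle$, and $\Delta^2V_0$ is the variance $\operatorname{Var}_\sigma(\pi)$ of expected payoffs under $\sigma$. Because $h$ takes both the values 0 and 1, we have $V_0\ge(\min_i\sigma_i)^2$.

PROPOSITION 2: *Let $E$ be nontrivial, let $v_i\ge w>0$ for all $i$, and suppose that $\zeta=\Delta/\sqrt{rw}\le1$. Then every unbiased procedure satisfies $\langle Y_t^2\rangle\le4$,*
$$\bigl|\,r\langle V_t\rangle+\delta\langle Y_t^2\rangle-V_0\bigr|\le3\zeta, \tag{3}$$
*and*
$$U\le\frac{\operatorname{Var}_\sigma(\pi)+3\zeta\Delta^2}{2\sqrt{\delta rw}} . \tag{4}$$

Relation (3) is the budget described in the Introduction. The initial variance is divided between the variance that is retained on average and the squared adjustments that are made.

PROOF: For $\phi\in[0,1]^n$ let $Y_t^\phi=(\sigma^{t+1}-\sigma^t)\cdot\phi$. By (1), given the history, $Y_t^\phi=\alpha_j+\beta_jx_t$ when $i_t=j$, where $\sum_j\sigma^t_j\alpha_j=\sum_j\sigma^t_j\beta_j=0$. Therefore
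$$\mathbb E_tY_t^\phi=\Delta\sum_j\sigma_j^t\beta_j(h_j-m_t),\qquad \mathbb E_t(Y_t^\phi)^2=\sum_j\sigma_j^t\bigl[\beta_j^2v_j+(\alpha_j+\beta_j\pi_j)^2\bigr]. \tag{5}$$
Put $q=\langle(Y_t^\phi)^2\rangle$. Two applications of the Cauchy–Schwarz inequality give
$$\langle|\mathbb E_tY_t^\phi|\rangle\le\Delta\sqrt{\langle V_t\rangle q/w}\le\tfrac12\zeta\sqrt q . \tag{6}$$
Apply (2) to $X_t=(\sigma^t\cdot\phi)^2$, whose increment is $2(\sigma^t\cdot\phi)Y_t^\phi+(Y_t^\phi)^2$. This gives $q\le1+\zeta\sqrt q$. Hence $q\le4$ and $\langle|\mathbb E_tY_t^\phi|\rangle\le\zeta$.

With $\phi_i=h_i^2$ we have $V_{t+1}-V_t=Y_t^\phi-2m_tY_t-Y_t^2$. Since $\delta\langle V_{t+1}-V_t\rangle=r\langle V_t\rangle-V_0$, relation (3) follows. Finally, the first inequality in (6), with $\phi=h$, gives
$$U\le\Delta^2\sqrt{\langle V_t\rangle\langle Y_t^2\rangle/w}\le\Delta^2\,\frac{r\langle V_t\rangle+\delta\langle Y_t^2\rangle}{2\sqrt{\delta rw}} .$$
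Together with (3) this proves (4). *Q.E.D.*

We now consider sequences $(\delta_k,E_k)$ with $\delta_k\to1$ and $E_k$ nontrivial. The index $k$ is usually suppressed.

DEFINITION 6: A sequence has *weak signals* if $\Delta/\sqrt r\to0$ and all the variances $v_i$ converge to the same limit $v>0$. It has *strong signals* if $\Delta/\sqrt r\to\infty$ and the variances are bounded away from zero.

For weak signals, put $\theta=\sqrt{r/v}$ and define the *ideal step*
$$\xi_t=\theta\,(x_t-c)\,(e_{i_t}-\sigma^t). \tag{7}$$
This is the move that Cross' rule prescribes for the payoff $\theta(x_t-c)$. The next lemma shows that the shortfall of any procedure from the bound is a squared distance from this step.

LEMMA 1: *Along a sequence with weak signals, uniformly over unbiased procedures,*
$$\frac{2\sqrt{rv}}{\Delta^2}\,U=V_0-\bigl\langle[(\sigma^{t+1}-\sigma^t-\xi_t)\cdot h]^2\bigr\rangle+o(1). \tag{8}$$

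PROOF: For large $k$, Proposition 2 applies with $w=v/2$, and $\zeta\to0$. Let $C_t=\xi_t\cdot h=\theta(x_t-c)(h_{i_t}-m_t)$ and $\kappa=\max_j|v_j-v|$. With $\alpha,\beta$ as in (5) for $\phi=h$,
$$\mathbb E_t(Y_tC_t)=\theta\sum_j\sigma_j^t(h_j-m_t)\bigl[\beta_jv_j+(\alpha_j+\beta_j\pi_j)(\pi_j-c)\bigr].$$
By (5) and the Cauchy–Schwarz inequality, this differs from $\theta v\,\mathbb E_tY_t/\Delta$ by at most
$$\theta\,(\kappa/\sqrt w+\Delta)\sqrt{V_t\,\mathbb E_tY_t^2}.$$
Since $\langle V_t\rangle\langle Y_t^2\rangle\le1/r$, the discounted sum of these errors is at most $(\kappa/\sqrt w+\Delta)/\sqrt v$, which tends to zero. Thus
$$\langle Y_tC_t\rangle=\sqrt{rv}\,U/\Delta^2+o(1).$$
Next, $\mathbb E_tC_t^2=\theta^2\sum_j\sigma_j^t(h_j-m_t)^2[v_j+(\pi_j-c)^2]$, so $\langle C_t^2\rangle=r\langle V_t\rangle+o(1)$. By (3) and $\langle Y_t^2\rangle\le4$, it follows that $\langle Y_t^2\rangle+\langle C_t^2\rangle=V_0+o(1)$. Expanding $\langle(Y_t-C_t)^2\rangle$ gives (8). *Q.E.D.*

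The ideal step does not depend on $h$. This is why one procedure can be best however the strategies are ranked.

## 5. A BEST PROCEDURE

The ideal step cannot be used as it stands. The decision maker does not know $c$ or $v$, and a low payoff could make a small probability negative. The following procedure deals with both difficulties.

DEFINITION 7: Let $\hat c_0=0$ and $\hat v_0=1$. For $t\ge1$ let
$$\hat c_t=\frac1t\sum_{u<t}x_u,\qquad \hat v_t=\frac1{\sqrt t}+\frac1t\sum_{u<t}(x_u-\hat c_u)^2 .$$
Put $\theta_t=\min\{1/2,\sqrt{r/\hat v_t}\}$ and $F_t=\{i:\sigma_i^t>\theta_t\}$. If $F_t$ is nonempty, let $\tilde\sigma^t$ be $\sigma^t$ conditioned on $F_t$. The *standardized Cross procedure* is
$$\sigma^{t+1}=\sigma^t+\theta_tx_t(e_{i_t}-\sigma^t)-\theta_t\hat c_t\,\mathbf 1\{i_t\in F_t\}\,(e_{i_t}-\tilde\sigma^t). \tag{9}$$

As long as all probabilities exceed $\theta_t$, the move is simply $\theta_t(x_t-\hat c_t)(e_{i_t}-\sigma^t)$. The average past payoff then acts as an aspiration level.

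The procedure preserves full support. The second term on the right of (9) does not lower the probability of $i_t$, and it at most halves the other probabilities. The third term lowers only the probability of $i_t$, by at most $\theta_t$, and only if that probability exceeds $\theta_t$. The third term also has conditional mean zero in every environment. Hence
$$\mathbb E_t(\sigma_i^{t+1}-\sigma_i^t)=\theta_t\,\sigma_i^t(\pi_i-\sigma^t\cdot\pi). \tag{10}$$
This is the replicator equation, so the procedure is monotone and absolutely expedient.

DEFINITION 8: A *family* assigns an unbiased procedure to each $\delta$, independently of the environment. It is *asymptotically best* along $(\delta_k,E_k)$ if $U/U^*(\delta_k,E_k)\to1$.

PROPOSITION 3: *For every $n\ge2$ and every $\sigma$ with full support, the family of standardized Cross procedures is asymptotically best along every sequence with weak signals and along every sequence with strong signals. Moreover,*
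$$U^*\sim\frac{\operatorname{Var}_\sigma(\pi)}{2\sqrt{v(1-\delta)}}\quad\text{with weak signals},\qquad U^*\sim\max_i\pi_i-\sigma\cdot\pi\quad\text{with strong signals}.$$

The proof is in the Appendix. For weak signals it shows that the squared distance in (8) vanishes. For strong signals it shows that the drift (10) carries the procedure to the nearly optimal strategies before either noise or discounting matters.

## 6. UNIQUENESS

Lemma 1 suggests that nothing essentially different from Cross' rule can be best. The next result confirms this for binary environments, and describes what happens between weak and strong signals. Its proof is in the Appendix.

PROPOSITION 4: *Suppose that a family is asymptotically best along every sequence of binary environments with weak signals. Let $\delta_k\to1$ and $c_k\to\bar c\in(0,1)$. Put $v=\bar c(1-\bar c)$, and define $\xi_t$ by (7) with $c=c_k$.*

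(i) *In the binary environments in which all strategies have mean $c_k$,*
$$\bigl\langle\|\sigma^{t+1}-\sigma^t-\xi_t\|^2\bigr\rangle\to0 .$$

(ii) *Consider binary environments with $\pi_i=c_k+\sqrt r\,z_{k,i}$, where $z_k\to z\in\mathbb R^n$. The process $(\sigma^{\lfloor\tau/r\rfloor})_{\tau\ge0}$ converges in distribution to the Wright–Fisher diffusion $p(\tau)$ that starts at $\sigma$ and has drift and covariance*
$$b_i(p)=\frac{p_i(z_i-p\cdot z)}{\sqrt v},\qquad a_{ij}(p)=p_i\bigl(\mathbf 1\{i=j\}-p_j\bigr).$$

(iii) *For every sufficiently large constant $\eta$, the family is not asymptotically best along the binary environments with $\pi_1=\frac12+\eta\sqrt r$ and $\pi_i=\frac12$ for $i\ne1$.*

*In particular, no family is asymptotically best along all sequences.*

REMARK 2: BMS write the slope of $L(j,x)(i)$ in $x$, for $j\ne i$, as $-\sigma_iB_{ji}$. Absolute expediency leaves these coefficients largely free. By part (i),
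$$r\Bigl\langle\sum_{j\ne i}\sigma_j^t(\sigma_i^t)^2\,(B_{ji}^t/\theta-1)^2\Bigr\rangle\to0,$$
where the sum is over pairs in the support of $\sigma^t$. In this weighted sense, all coefficients must approach the single number $\sqrt{(1-\delta)/v}$. Equal coefficients are what turns the formula of BMS for the expected motion into the replicator equation.

REMARK 3: Consider sequences of binary environments whose means are bounded away from 0 and 1. In this class the standardized Cross family is asymptotically undominated. Suppose that the ratio of another family's gain to its gain has lower limit at least one along every such sequence. Then the ratio tends to one along every such sequence. Indeed, we may pass to a subsequence on which the means converge and $\Delta/\sqrt r$ has a limit in $[0,\infty]$. If the limit is 0 or $\infty$, Proposition 3 applies. Otherwise part (ii) applies to both families along a further subsequence, and gives the same positive limit for $U/\sqrt r$.

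## 7. EXAMPLES

The first example shows that the one-period and the patient criteria can disagree completely.

EXAMPLE 1: Consider any unbiased procedure that always repeats a strategy that has just paid 1, as the undominated rules of Section 3 do. In a binary environment its mixed strategy is pure from the first success onwards. The first success takes at most $1/c$ periods in expectation, and the expected gain in each period is at most $\Delta^2/2$. Thus $U\le\Delta^2/(2c)$. With weak signals $U^*$ is of order $\Delta^2/\sqrt r$, so $U/U^*\to0$.

The second example measures the value of the aspiration level.

EXAMPLE 2: Let $\sigma^{t+1}=\sigma^t+\lambda\sqrt r\,x_t(e_{i_t}-\sigma^t)$ for a constant $\lambda>0$. This is Cross' original rule with a small step. Take a sequence with weak signals and $c\to\bar c$. Then
$$U=\lambda\sqrt r\,\Delta^2\langle V_t\rangle,\qquad \langle Y_t^2\rangle=\lambda^2(v+\bar c^2)\,r\langle V_t\rangle+o(1).$$
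By (3) and Proposition 3,
$$\frac U{U^*}\to\frac{2\lambda\sqrt v}{1+\lambda^2(v+\bar c^2)}\le\sqrt{\frac v{v+\bar c^2}} .$$
For binary payoffs the bound is $\sqrt{1-\bar c}$. With the right $\lambda$, the original rule is nearly best if successes are rare. If they are frequent, no $\lambda$ makes it so.

## 8. RELATED LITERATURE

Absolute expediency was introduced by Lakshmivarahan and Thathachar (1973). The one-period framework, the affine form (1), and the question of a best rule are due to BMS. Oyarzun (2014) completes their characterization of absolute expediency by treating $g$ as a quadratic form. Proposition 1 identifies the maximal forms. Schlag (1998) finds a dominant improving rule for imitation, where the decision maker also observes another person. Schlag (2002), as BMS report, selects among rules for two strategies and a uniform initial state by a regret criterion.

Win-stay, lose-shift play goes back to Robbins (1952). The comparison of stationary matrices in Section 3 has a counterpart in the study of Markov chain Monte Carlo. Moving weight off the diagonal is the ordering of Peskun (1973), and Neal and Rosenthal (2023) give related conditions under which a reversible chain cannot be dominated.

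Several papers analyze the long-run behavior of particular rules that are linear in payoffs. Norman (1972) develops diffusion approximations and exponential bounds on absorption probabilities; our Lemma 3 uses a bound of this kind. Börgers and Sarin (1997) obtain the replicator dynamics as a limit of Cross' rule, and Börgers and Sarin (2000) study endogenous aspirations. Lamberton, Pagès, and Tarrès (2004) ask which step sizes guarantee convergence to the better of two strategies. Denisov and Walton (2020) and Zimmert and Marinov (2024) prove regret bounds. Propositions 3 and 4 differ from these results in their benchmark. They compare a procedure with all unbiased procedures, environment by environment and with the exact constant, and they derive the form of the rule from that comparison.

The proofs draw on several older ideas. Bounding the movement of a martingale by its variance is familiar from Aumann and Maschler (1995). Lemma 1 can be read as a dynamic version of Godambe's (1960) theorem that the score is the optimal unbiased estimating function. Subtracting a baseline from payoffs to reduce noise is standard in reinforcement learning (Williams (1992); Greensmith, Bartlett, and Baxter (2004)). Kuang and Wager (2024) study diffusion limits of bandit algorithms under the scaling of Proposition 4(ii). They use the term "weak signal" for that scaling, whereas we reserve it for smaller differences.

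Our results for patient decision makers are asymptotic in δ, and they leave two questions open. We do not know whether a best family exists when $\Delta/\sqrt r\to0$ but the variances remain different. Nor have we described all the families that are undominated when $\Delta$ is of order $\sqrt r$.

## APPENDIX

LEMMA 2: *Consider the standardized Cross procedure along a sequence with $\delta\to1$ and all variances at least $w>0$. Let $\rho_t=\theta_t^2\,\mathbf 1\{\hat v_t<w/2\}$. Then $\langle\rho_t\rangle\to0$. If signals are weak, then also*
$$\langle(\theta_t-\theta)^2\rangle\to0\qquad\text{and}\qquad r\langle(\hat c_t-c)^2\rangle\to0 .$$

PROOF: We use the following fact. If numbers $\varepsilon_{k,t}$ are bounded and tend to zero as $\min\{k,t\}\to\infty$, then $r_k\sum_t\delta_k^t\varepsilon_{k,t}\to0$.

For $t\ge1$ write $\hat v_t=t^{-1/2}+w_t+M_t$, where
$$w_t=\frac1t\sum_{u<t}\mathbb E_u(x_u-\hat c_u)^2=\frac1t\sum_{u<t}\sum_j\sigma_j^u\bigl[v_j+(\pi_j-\hat c_u)^2\bigr]\ge w .$$
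The term $M_t$ is an average of $t$ martingale differences bounded by one, so $\mathbb EM_t^2\le1/t$. Chebyshev's inequality gives $\Pr(\hat v_t<w/2)\le4/(w^2t)$. Since $\theta_t^2\le r\sqrt t$, we obtain $\mathbb E\rho_t/r\le4/(w^2\sqrt t)$. Also $\rho_0=0$. This proves the first claim.

Similarly, $\hat c_t$ is an average of numbers in $[c,c+\Delta]$ plus an average of martingale differences. Hence $\mathbb E(\hat c_t-c)^2\le2\Delta^2+2/t$. For weak signals this proves the last claim. It also shows that $\mathbb E|w_t-v|\to0$, and therefore that $\theta_t/\sqrt r\to v^{-1/2}$ in probability, as $\min\{k,t\}\to\infty$.

On the event $\hat v_t\ge w/2$, the variable $(\theta_t-\theta)^2/r$ is uniformly bounded. On the complement it is at most $2\rho_t/r+2/v$. By the estimates above, its expectation is bounded and tends to zero as $\min\{k,t\}\to\infty$. This proves the remaining claim. *Q.E.D.*

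LEMMA 3: *Let $y_t\in[0,1]$ and $\theta_t\ge\theta_*>0$ be determined by the history before period $t$, with $y_0>0$ constant. Suppose that for some $\gamma\in(0,1]$ the increments $Z_t=y_{t+1}-y_t$ satisfy*
$$|Z_t|\le2\theta_t,\qquad \mathbb E_tZ_t\ge\gamma\theta_ty_t(1-y_t),\qquad \mathbb E_tZ_t^2\le4\theta_t^2y_t(1-y_t).$$
*Then for every $R>0$,*
$$r\langle1-y_{t+1}\rangle\le\frac{2r}{\delta y_0\gamma\theta_*}+e^{-Ry_0/2}+R^2e^R\bigl\langle\theta_t^2\,\mathbf 1\{\theta_t>\gamma/(4R)\}\bigr\rangle . \tag{11}$$

PROOF: By (2), $\gamma\theta_*\langle y_t(1-y_t)\rangle\le1$. Hence $\langle y_{t+1}(1-y_{t+1})\rangle\le1/(\delta\gamma\theta_*)$.

If $\theta_t\le\gamma/(4R)$, then $|RZ_t|\le1$. The inequality $e^{-u}\le1-u+u^2$, valid for $|u|\le1$, then gives
$$\mathbb E_te^{-RZ_t}\le1-R\theta_t\,y_t(1-y_t)(\gamma-4R\theta_t)\le1 .$$
For any value of $\theta_t$, Taylor's formula and $\mathbb E_tZ_t\ge0$ give $\mathbb E_t(e^{-Ry_{t+1}}-e^{-Ry_t})\le R^2\theta_t^2$. By (2), therefore,
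$$r\langle e^{-Ry_{t+1}}\rangle\le e^{-Ry_0}+R^2\bigl\langle\theta_t^2\,\mathbf 1\{\theta_t>\gamma/(4R)\}\bigr\rangle .$$
Now (11) follows from the inequality
$$1-y\le(2/y_0)\,y(1-y)+e^{R(y_0/2-y)},\qquad y\in[0,1].$$
*Q.E.D.*

PROOF OF PROPOSITION 3: *Weak signals.* Take $w=v/2$. By (7) and (9),
$$\sigma^{t+1}-\sigma^t-\xi_t=\bigl[\theta_t(x_t-\hat c_t)-\theta(x_t-c)\bigr](e_{i_t}-\sigma^t)+\theta_t\hat c_tN_t ,$$
where $N_t=\tilde\sigma^t-\sigma^t$ if $i_t\in F_t$, and $N_t=e_{i_t}-\sigma^t$ otherwise. Take the inner product with $h\in[0,1]^n$. The first term contributes at most $|\theta_t-\theta|+\theta|\hat c_t-c|$ in absolute value. By Lemma 2, the discounted sum of the expected squares of these contributions tends to zero.

For the second term, let $\nu_t\le n\theta_t$ be the probability that $\sigma^t$ assigns to the complement of $F_t$. We have $|N_t\cdot h|\le\nu_t$ if $i_t\in F_t$, and $|N_t\cdot h|\le1$ always. Hence $\mathbb E_t(N_t\cdot h)^2\le\min\{1,2n\theta_t\}$. Since $\theta_t^2\le2r/w$ whenever $\hat v_t\ge w/2$,
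$$\langle\theta_t^2(N_t\cdot h)^2\rangle\le\langle\rho_t\rangle+\frac{2n}{r}\Bigl(\frac{2r}w\Bigr)^{3/2}\to0 .$$
By Lemma 1, the standardized Cross procedure has $2\sqrt{rv}\,U/\Delta^2=V_0+o(1)$, and no unbiased procedure has more than $V_0+o(1)$. As $V_0$ is bounded away from zero, both assertions follow.

*Strong signals.* No procedure gains more than $\max_i\pi_i-\sigma\cdot\pi$, and this number is at least $\Delta\min_i\sigma_i$. It therefore suffices to show that
$$r\langle\max_i\pi_i-\sigma^{t+1}\cdot\pi\rangle=o(\Delta). \tag{12}$$
Fix $\varepsilon\in(0,1)$ and put $\gamma=\varepsilon\Delta/n$. List the means in decreasing order. Let $G$ contain the strategies that precede the first gap of size at least $\gamma$. Such a gap exists, and all means in $G$ are within $\varepsilon\Delta$ of the highest.

Let $y_t=\sigma^t(G)$. We check the hypotheses of Lemma 3. By (10),
$$\mathbb E_tZ_t=\theta_t\sum_{i\in G,\,j\notin G}\sigma_i^t\sigma_j^t(\pi_i-\pi_j)\ge\gamma\theta_ty_t(1-y_t).$$
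By (9), $Z_t$ is a sum of two terms, each at most $\theta_t$ in absolute value. The first has conditional second moment at most $\theta_t^2y_t(1-y_t)$. The second is zero if $F_t$ is empty. Otherwise its conditional second moment is at most $\theta_t^2ss'/(s+s')$, where
$$s=\sigma^t(F_t\cap G)\le y_t,\qquad s'=\sigma^t(F_t\setminus G)\le1-y_t .$$
The ratio $ss'/(s+s')$ is nondecreasing in both arguments, so it is at most $y_t(1-y_t)$. Thus $\mathbb E_tZ_t^2\le4\theta_t^2y_t(1-y_t)$. Finally, $\hat v_t\le2$, so for $r\le1/2$ we may take $\theta_*=\sqrt{r/2}$.

Fix $R$, and note that $y_0\ge\min_i\sigma_i$. The first term in (11) tends to zero because $\sqrt r/\Delta\to0$. Let $w>0$ be a lower bound for the variances. For large $k$ we have $\sqrt{2r/w}\le\gamma/(4R)$. The last term in (11) is then at most $R^2e^R\langle\rho_t\rangle$, which tends to zero by Lemma 2. Since $R$ is arbitrary, $r\langle1-y_{t+1}\rangle\to0$. The left side of (12) is at most $\varepsilon\Delta+\Delta r\langle1-y_{t+1}\rangle$, and $\varepsilon$ is arbitrary. *Q.E.D.*

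PROOF OF PROPOSITION 4: Let $E_k^0$ be the binary environment in which all means equal $c_k$.

*Part* (i). Fix $i$, and raise its mean to $c_k+r^3$. The resulting sequence has weak signals, with $h=e_i$ and $c=c_k$. By the hypothesis, Proposition 3, and Lemma 1,
$$\bigl\langle(\sigma_i^{t+1}-\sigma_i^t-\xi_{t,i})^2\bigr\rangle\to0$$
in these environments. The distribution of the first $t+1$ periods differs from its distribution under $E_k^0$ by at most $(t+1)r^3$ in total variation. For large $k$ the squared term is at most 4. Passing to $E_k^0$ therefore changes the discounted sum by at most $4r^3\sum_t\delta^t(t+1)=4r$. Summing over $i$ proves (i).

*Part* (ii). Let $X^t=\sigma+\sum_{u<t}\xi_u$, and fix $T>0$. Under $E_k^0$ the process $\sigma^t-X^t$ is a martingale. By Doob's inequality and part (i),
$$\mathbb E\max_{t\le T/r}\|\sigma^t-X^t\|^2\le4\delta^{-T/r}\bigl\langle\|\sigma^{t+1}-\sigma^t-\xi_t\|^2\bigr\rangle\to0 .$$
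Let $E_k$ be the environment in (ii). Consider the likelihood ratio of $E_k$ with respect to $E_k^0$ over the first $\lfloor T/r\rfloor$ periods. Its second moment under $E_k^0$ is at most
$$\Bigl(1+\frac{r\max_iz_{k,i}^2}{c_k(1-c_k)}\Bigr)^{T/r},$$
which is bounded in $k$. By the Cauchy–Schwarz inequality, $\max_{t\le T/r}\|\sigma^t-X^t\|$ tends to zero in mean under $E_k$ as well.

Under $E_k$, uniformly over histories,
$$\|\xi_t\|=O(\sqrt r),\qquad \mathbb E_t\xi_t=r\,b(\sigma^t)+o(r),\qquad \mathbb E_t\xi_t\xi_t^{\top}=r\,a(\sigma^t)+o(r).$$
Hence the processes $X^{\lfloor\tau/r\rfloor}$ are tight and have continuous limit points. These limits take values in the simplex, because $X^t-\sigma^t$ vanishes. A second-order Taylor expansion of a smooth test function shows that every limit point solves the martingale problem with drift $b$ and covariance $a$, started at $\sigma$. For this covariance, and for a Lipschitz drift that is tangent to the simplex and satisfies $b_i(p)\ge0$ whenever $p_i=0$, the problem has a unique solution (Ethier and Kurtz (1986), Chapter 8, Theorem 2.8). This proves (ii).

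*Part* (iii). Let $\eta\ge1$ and $y_t=\sigma_1^t$. In these environments $\Delta=\eta\sqrt r$, and every procedure has
$$U/\Delta=1-\sigma_1-r\langle1-y_{t+1}\rangle .$$
Apply (ii) to the given family, with $\bar c=\frac12$ and $z=\eta e_1$. The limiting drift of $p_1$ is $2\eta p_1(1-p_1)\le\eta/2$. Thus $\mathbb E(1-p_1(\tau))\ge(1-\sigma_1)/2$ for $\tau\le(1-\sigma_1)/\eta$, and
$$\lim_k\,r\langle1-y_{t+1}\rangle=\int_0^\infty e^{-\tau}\,\mathbb E\bigl(1-p_1(\tau)\bigr)\,d\tau\ge\frac{(1-\sigma_1)^2}{4\eta} .$$

Compare the monotone procedure $\sigma^{t+1}=\sigma^t+\theta_*x_t(e_{i_t}-\sigma^t)$, where $\theta_*=\sqrt{\eta r}/4$. It satisfies the hypotheses of Lemma 3 with $\gamma=\Delta$. For $R=\sqrt\eta$ we have $\theta_*=\gamma/(4R)$, so the last term in (11) is zero. Hence this procedure has
$$\limsup_k\,r\langle1-y_{t+1}\rangle\le\frac8{\sigma_1\eta^{3/2}}+e^{-\sigma_1\sqrt\eta/2}.$$
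For large $\eta$ the right side is less than $(1-\sigma_1)^2/(4\eta)$. The given family then falls short of $U^*$ by a fixed positive multiple of $\Delta$. Since $U^*\le\Delta$, it is not asymptotically best. *Q.E.D.*
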